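# Selfish Neighbors Can Learn as a Team: Equilibrium Regret of Bandits in a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals in a network play against the same $K$-armed stochastic bandit for $T$ rounds. Each sees her neighbors' actions and rewards and cares only about her own regret, so each would like the others to do the exploring. Celis and Salehi asked how an individual's regret in equilibrium depends on her position. We answer this question for every directed network, as $T\to\infty$.

Let $n_v$ be the size of the largest strongly connected component from which information can reach $v$. For every prior there is a strategy profile in which every $v$ has regret $O(\sqrt{KT/n_v})$ and no deviation gains more than $O(T^{1/3}\ln T)$. For some prior, every exact or approximate equilibrium gives $v$ regret $\Omega(\sqrt{KT/n_v})$. In a connected undirected network, our profile matches a central planner up to the same lower-order term.

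We also construct *exact* Nash equilibria whose regret is within a factor $1+o(1)$ of the planner's. These exist on every 2-connected network, for Beta priors with gaps of order $T^{-1/2}$, when individuals may skip a round. Neither construction uses payments, a mediator, shared randomness or a message channel.

## 1 Introduction

A grower who tries an unfamiliar seed bears the risk alone, but the result is visible from the next field. The same is true of a firm that adopts a new technology in view of its peers. Observation makes exploration a public good, and it invites everyone to wait for someone else to supply it.

Celis and Salehi [CS17] modeled this situation as a multi-armed bandit played on a network. They bounded an individual's regret in terms of how much her neighbors explore, and argued that their algorithms form an equilibrium up to logarithmic factors. They left open how equilibrium regret depends on the network and on one's place in it.

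The difficulty is that the neighbors' exploration is itself a strategic choice. An arm can be worth testing for a group but not for any single member, and most members cannot see one another. This leads to our question: *How much of the benefit of a network survives when everyone in it is selfish?*

### 1.1 Summary of Our Results

**The Model.** There are $K\ge2$ Bernoulli arms with means $\mu\in[0,1]^K$, drawn once from a prior $\Pi$. There are $N$ individuals at the vertices of a directed graph $G$. In each of $T$ rounds, every individual $v$ pulls an arm $a_v(t)$. Given $\mu$, rewards are independent across rounds and individuals. We assume that

1. after each round, $v$ sees her own reward, and the action and reward of every $u$ with an edge $u\to v$;
2. there is no other communication, and there are no payments;
3. $G$, $T$ and $\Pi$ are commonly known.

An undirected network has all its edges in both directions. With $\mu^\star=\max_a\mu_a$, the regret of $v$ is
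$$R_v(\mu)=\mathbb E_\mu\sum_{t=1}^T\big(\mu^\star-\mu_{a_v(t)}\big),\qquad R_v=\mathbb E_{\mu\sim\Pi}\,R_v(\mu).$$
A profile is an *$\varepsilon$-equilibrium* if no individual can lower her $R_v$ by more than $\varepsilon$ by changing her strategy. Here $\varepsilon$ bounds the total gain over all $T$ rounds, and $\varepsilon=0$ is Nash equilibrium.

Let $\mathrm{Opt}(m)$ be the least Bayesian regret of a lone learner with $m$ pulls. For every prior, $\mathrm{Opt}(m)\le49\sqrt{Km}$ [AB09]. A learner with $NT$ pulls can simulate the whole network. So under every profile, the average regret is at least
$$R^\star=\mathrm{Opt}(NT)/N.$$

**Equilibria in Arbitrary Networks.** Call a strongly connected component of $G$ a *community*. Let $n_v$ be the size of the largest community that has a path to $v$, including her own. We determine both ends of the range of equilibrium regret, in the worst case over priors (Theorems 3.1 and 3.2):
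$$\text{best equilibrium: }\ \Theta\big(\sqrt{KT/n_v}\big),\qquad\qquad\text{worst equilibrium: }\ \Theta\big(\sqrt{KT}\big).$$
Equilibrium here allows a slack $\varepsilon$ of order $T^{1/3}\ln T$, which is a vanishing fraction of these regrets.

Degree plays no role in this answer. The endpoint of an undirected path does as well as a member of a clique of the same size. In an acyclic network, watching any number of others does not improve the worst-case rate.

**Exact Equilibria.** Removing the slack is harder, because a small incentive to shirk at the end can unravel all earlier cooperation. Theorem 4.1 removes it on every 2-connected network. It covers independent Beta priors at the scale where regret is of order $\sqrt T$, and it gives every individual regret $(1+o(1))R^\star$.

**Remark 1.1.** Our results concern the stochastic setting. Unlike [CS17], we assume that the network is known. We treat $K$ and $N$ as fixed, and some constants in lower-order terms grow exponentially in $N$ or faster. We do not claim that the strategies are sequentially rational after a deviation.

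## 2 Related Work

For agents who follow a prescribed protocol, networked bandits have been studied with stochastic rewards [KJG18, BLM25] and with adversarial rewards [CGM19, BM19]. In particular, [BLM25] gives every agent in a connected network the centralized stochastic rate, up to logarithmic and additive terms. These protocols do not address free riding, which can be very profitable: an observer of a UCB learner can achieve bounded regret [JKL20].

In economics, the public-observation case is called *strategic experimentation* [BH99, KRC05]. It is usually studied with one safe arm and one risky arm of two possible types. When good news is conclusive, cooperation unravels in discrete time [HRS15]. When payoffs have a diffusion component, Hörner, Klein and Rady [HKR22] construct perfect Bayesian equilibria that approach efficiency. On networks, [BG98] treats myopic agents, and [BMV24] treats forward-looking agents who receive conclusive good news about one risky arm.

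The closest result on regret is due to Barnea, Schlisselberg and Mansour [BSM26]. They sustain collaborative exploration in Nash equilibrium when agents decide what to share. In our model, observations cannot be withheld and only neighbors are seen. To our knowledge, no earlier work characterizes equilibrium regret on general networks, or gives asymptotically efficient exact equilibria under local observation.

We use several known ideas:

- Sending bits through actions comes from multi-player bandits [BP19], where approximate equilibria with punishments have also been built [BP20].
- Feeding an algorithm from queues of stored rewards comes from [JGS13].
- The ability of a copier to keep pace with a single opponent is studied in [DOS14].
- Ending a finite game with equilibrium play that is strictly better than the punishment is due to Benoit and Krishna [BK87].
- The role of 2-connectivity in spreading an alarm appears in [RT98].

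The main new ingredients are Lemmas 3.3 and 4.3.

## 3 Technical Overview for Arbitrary Networks

### 3.1 Formal Statement of Results

**Theorem 3.1.** *For every directed network, every prior and every $T\ge2$, there is a pure $\varepsilon$-equilibrium with $\varepsilon=C_{K,N}\,T^{1/3}\ln T$ in which every individual has*
$$R_v\le\frac{\mathrm{Opt}(n_vT)}{n_v}+\varepsilon\le49\sqrt{\frac{KT}{n_v}}+\varepsilon .$$
*In particular, if $G$ is strongly connected then $R_v\le R^\star+\varepsilon$ for all $v$.*

**Theorem 3.2.** *Let $T\ge K$. There are priors $\Pi_1,\Pi_2,\dots$ such that the following hold on every directed network.*

*(a) For every $v$, every $\varepsilon$-equilibrium under the prior $\Pi_{n_v}$ has*
$$R_v\ge\frac1{32}\sqrt{\frac{(K-1)T}{n_v}}-2^{N+1}N\varepsilon .$$

*(b) Under $\Pi_1$ there is an exact equilibrium in which everyone has regret $\frac1{32}\sqrt{(K-1)T}$.*

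Part (b) is tight up to a constant, since anyone can guarantee $\mathrm{Opt}(T)$ by ignoring her neighbors. The proof of Theorem 3.2 is in Appendix A.2.

The idea behind Theorem 3.1 is to give each community a common interest. Whatever one member does, the others will pull each arm about as often as she does. A deviation then amounts to choosing a different policy for the whole community, which cannot help if the original policy was optimal.

The obstacle is that the others cannot tell whom to copy. A deviator may forge the information she relays, and those who notice an inconsistency may be far from her.

### 3.2 The MIRROR Protocol

**Schedule.** Fix $\rho\in(0,1]$, and put
$$J=K(1+2\ln T/\rho),\qquad\rho'=\frac{\rho}{2JK}.$$
Time is divided into *phases*. Each consists of a *meeting* of $O(\ln T)$ rounds, followed by a *block* of *working rounds*. A block preceded by $w$ working rounds has length $\lfloor\rho'w\rfloor+1$. There are $O(\ln T/\rho')$ phases, so the total number of meeting rounds is
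$$\Gamma=O(\ln^3T/\rho^2).$$

**Meetings.** An individual's *report* lists her numbers of pulls and successes on each arm in the previous phase. She *writes* a bit by pulling arm 1 or arm 2.

In a meeting, everyone writes out all the current reports she knows, and this is repeated $N$ times. Each individual then knows the report of everyone with a path to her. Next, a fixed *leader* in each community chooses a *plan*, which specifies one arm for an initial part of the block and one arm for the rest. Plans are spread in the same way. Conflicting or malformed entries are resolved by any fixed rule.

**Blocks.** Number the members of a community $1,\dots,n$. For each member $k$, fix a spanning tree of the community directed away from $k$. Let $p_k(u)$ be the parent of $u$ in this tree, so that $u$ sees $p_k(u)$. Define thresholds
$$d_0=0,\qquad d_k=n(d_{k-1}+2).$$

Let $x_u(t)\in\mathbb N^K$ count $u$'s pulls of each arm in the first $t$ working rounds. Member $u$ records the largest distance $\|x_u-x_w\|_1$ that she has ever observed to a member $w$ whom she sees. Her *level* is the least $k$ for which this record is at most $d_k$, or $n$ if there is no such $k$. In a working round she acts as follows.

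- At level $0$ or level $u$, she follows the plan she received.
- At any other level $k$, she repeats the previous working action of $p_k(u)$.

Thus she suspects the members one at a time, and each suspicion takes more evidence to abandon than the last. Members at different levels may be copying along different trees. The next lemma shows that this does no harm.

**Lemma 3.3.** *Suppose all members except $v$ follow the rule above, with arbitrary and possibly different plans. Then, whatever $v$ does, $\|x_u(t)-x_{u'}(t)\|_1\le d_v$ for all members $u,u'$ and all $t$.*

*Proof.* We use induction on $t$. If the claim holds through time $t-1$, then no level has exceeded $v$ by that time. Fix $u\ne v$ and let $p=p_v(u)$. We show that
$$\|x_u(t)-x_p(t)\|_1\le d_{v-1}+2.\tag{1}$$

If $u$'s level after round $t-1$ is below $v$, then her distance to $p$ at that time is at most $d_{v-1}$. One more round adds at most $2$.

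Otherwise, let $t_0\le t-1$ be the round after which her level first became $v$. Her distance to $p$ at time $t_0-1$ was at most $d_{v-1}$. In rounds $t_0+1,\dots,t$ she repeated the actions that $p$ took in rounds $t_0,\dots,t-1$. Writing $e_a$ for the unit vector of arm $a$, we get
$$x_u(t)-x_p(t)=x_u(t_0-1)-x_p(t_0-1)+e_{a_u(t_0)}-e_{a_p(t)},$$
and (1) follows.

Any two members are joined by fewer than $n$ edges of the tree rooted at $v$. Their distance is therefore at most $n(d_{v-1}+2)=d_v$. ∎

It remains to choose good plans. Call an individual *upstream* of a community $C$ if she is outside $C$ and has a path to it. A *planner* for $C$ makes $n=|C|$ pulls per round, one at a time. She sees each reward at once, and after each round she sees all upstream actions and rewards.

**Lemma 3.4.** *Suppose the upstream actions in each phase are a fixed function of the upstream reports on earlier phases. Let $\pi$ be a planner's policy, with total regret $R_\pi(\mu)$. There is a randomized rule for the leader such that, when all members follow MIRROR, each member's expected regret in working rounds is at most*
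$$(1+3\rho)\,R_\pi(\mu)/n+2K\qquad\text{for every }\mu .$$

The proof is in Appendix A.1.

### 3.3 Proof of Theorem 3.1

Process the communities in topological order. Let $C$ have size $n$, and suppose the upstream strategies are already fixed. Let $nP_C$ be the least Bayesian regret of a planner for $C$.

Apply Lemma 3.4 to an optimal planner. When all members comply, their working actions are identical and they stay at level $0$. We can therefore fix one value of the leader's random seed for which every $v\in C$ has
$$R_v\le(1+3\rho)P_C+2K+\Gamma.\tag{2}$$
The actions in $C$ are now a fixed function of earlier reports, as the lemma requires for the communities downstream.

Now let $v\in C$ deviate arbitrarily, and denote the new regrets by $R'$. Upstream play is unaffected. A planner can simulate all of $C$, including the deviation, so $\sum_{u\in C}R'_u\ge nP_C$. By Lemma 3.3, $R'_u\le R'_v+d_n+\Gamma$ for every $u\in C$. Hence
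$$R'_v\ge P_C-d_n-\Gamma.\tag{3}$$

A planner may ignore upstream information, so $P_C\le\mathrm{Opt}(nT)/n\le49\sqrt{KT}$. Take $\rho=\min\{1,T^{-1/6}\ln T\}$. Then (2) and (3) show that a deviation gains $O(T^{1/3}\ln T)$.

If $n=n_v$, then (2) is the claimed regret bound. Otherwise, let $u$ belong to an upstream community of size $n_v$. The planner for $C$ can repeat $u$'s previous action, so $P_C\le R_u+1$. Applying (2) to $u$ and then to $v$ completes the proof. ∎

### 3.4 A Prior-Free Version

In [CS17], individuals choose algorithms without reference to a prior. MIRROR also applies to that game.

**Corollary 3.5.** *Let $G$ be strongly connected, and let $\mathcal M(m)$ be the minimax regret of a lone learner with $m$ pulls. There is a profile in which every $v$ has $\sup_\mu R_v(\mu)\le\mathcal M(NT)/N+O(T^{1/3}\ln T)$. After any unilateral deviation, the deviator has $\sup_\mu R'_v(\mu)\ge\mathcal M(NT)/N-O(T^{1/3}\ln T)$.*

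*Proof.* Apply Lemma 3.4 to a minimax policy, with the same $\rho$, and keep the leader's randomization. After a deviation, the network as a whole is still an algorithm with $NT$ pulls. So $\sup_\mu\sum_uR'_u(\mu)\ge\mathcal M(NT)$. Lemma 3.3 holds on every sample path, and gives the second claim. ∎

## 4 Technical Overview for Exact Equilibria

### 4.1 Preliminaries

In this section $G$ is undirected and *2-connected*. By this we mean that $G$ is connected, has at least two vertices, and stays connected when any one vertex is removed. Cycles, grids and cliques are examples. We also allow an individual to *rest* in any round. She then earns $0$ and draws no sample, and her neighbors see that she rested.

A belief is *$M$-regular* if the arms are independent, $\mu_a\sim\mathrm{Beta}(\alpha_a,\beta_a)$, and
$$\frac TM\le\alpha_a+\beta_a\le MT,\qquad\Big|r_a-\frac12\Big|\le\frac M{\sqrt T},\qquad\text{where }r_a=\frac{\alpha_a}{\alpha_a+\beta_a}.$$
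This is the Beta–Bernoulli bandit in the weak-signal scaling [KW24]. In this scaling $R^\star=\Theta(\sqrt T)$. Indeed, even after $NT$ free samples of each arm, the posterior is regular (with a larger constant) with probability at least $1/2$. By asymptotic normality, a regular belief forces regret of order $T^{-1/2}$ per pull.

Let $S_s(h)$ be the largest expected reward of a lone learner with belief $h$ and $s\le T$ rounds. Constants in this section may depend on $K$, $N$ and the regularity parameter, and $T$ is assumed large.

### 4.2 Formal Statement of Results

**Theorem 4.1.** *Fix $K,N,M$ and $\xi>0$. For all sufficiently large $T$, every 2-connected network on $N$ vertices and every $M$-regular prior, the game with resting has an exact Nash equilibrium in which*
$$R_v\le R^\star+\xi\sqrt T\qquad\text{for all }v.$$
*Nobody rests on the equilibrium path.*

The proof uses two lemmas, which are proved in Appendix B.

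**Lemma 4.2.** *Updating an $M$-regular belief $h$ by one sample, with either outcome, changes $S_s(h)$ by $O(1)$.*

The second lemma says that an active neighbor is valuable however she plays. She may be better informed than $v$, and she may choose her arms with the aim of being useless to $v$.

**Lemma 4.3.** *For every $M$ there is $\eta>0$ with the following property. Suppose that:*

- *$s\ge T/M$ rounds remain, and $v$'s posterior $h$ is $M$-regular;*
- *given $\mu$ and her information, the unseen part of the history is generated from at most $\sqrt T$ further samples and from randomness independent of $\mu$;*
- *the others use any fixed strategies that never rest.*

*Then $v$ has a strategy that never rests and earns at least $S_s(h)+\eta\sqrt T$.*

This lets us end the game with an arbitrary equilibrium, whose existence comes from Nash's theorem. We never need to describe that equilibrium, since it is certain to be worth more than isolation.

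### 4.3 The Strategies

The game has a *scripted stage* followed by a *free stage*. The scripted stage consists of phases of $B=\lfloor T^{1/4}\rfloor$ rounds. Each phase opens with a meeting of $\Lambda=O(\ln T)$ rounds.

**Meetings.** For each individual $w$ in turn, $w$ writes her report on the previous phase. The report is then passed down a fixed spanning tree rooted at $w$. One at a time, each individual repeats what her parent wrote. Everyone who is not writing pulls arm 1.

After meeting $j$, everyone knows the *record* $H_j$ of all reports on phases $1,\dots,j-1$. Let $h_j$ be the posterior given $H_j$, and let $s_j$ be the number of rounds left after meeting $j$. Depending on $H_j$, either everyone pulls a common arm for the rest of the phase, or everyone is *released* into the free stage.

**The common decision.** Fix a large constant $L\ge M+N$, and take $\eta$ from Lemma 4.3 with parameter $2L$. Call $H_j$ *terminal* if $s_j\le2T/L$ or if $h_j$ is not $L$-regular. Put
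$$U_j=S_{s_j}(h_j)+\tfrac12\eta\sqrt T,\qquad\mu_{\min}=\min_a\mu_a .$$
At a terminal record, release and set $V_j=U_j$. At any other record, set
$$V_j=\max\Big\{U_j,\ \max_a\mathbb E\big[(B-\Lambda)\mu_a+\Lambda\mu_{\min}+V_{j+1}\,\big|\,H_j,\text{ all pull }a\big]\Big\}.\tag{4}$$
Release if the first option attains the maximum. Otherwise, all pull a maximizing arm.

**The free stage.** Each record that leads to release defines a finite game. Nature draws $\mu$ and the history conditional on the record, and each individual learns her own part of the history. They then play the remaining rounds with resting forbidden. Fix a Nash equilibrium of this game, and play it.

**The sanction.** An individual who sees a neighbor rest, or sees a neighbor depart from the script, rests for the remainder of the game.

### 4.4 Proof of Theorem 4.1

One sample moves a posterior mean by at most $M/T$. So up to the time of release, $s_j\ge T/(2L)$, and every belief within $O(B)$ samples of $h_j$ is $2L$-regular. Lemma 4.2 applies to all these beliefs.

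**Step 1: the values $V_j$ are delivered.** Scripted actions are functions of reports. Given the reports, the order of the rewards within each phase is therefore independent of $\mu$.

Suppose release occurs at meeting $j$. Then $v$'s posterior is $h_j$, updated by the rewards she saw during that meeting, and there are at most $N\Lambda$ meeting rewards in all. Her equilibrium strategy is a best response given her information. By Lemmas 4.3 and 4.2, it earns at least
$$S_{s_j}(h_j)+\eta\sqrt T-O(\Lambda)\ge U_j.\tag{5}$$

Backward induction on (4) now gives the following. Conditional on $H_j$ and on her observations before phase $j$, her expected reward after meeting $j$ is at least $V_j$, and $V_j\ge U_j$.

**Step 2: no gain in the scripted stage.** Consider a scripted round $t$ with no earlier deviation. Let $\mathcal I$ be $v$'s information, and let $h$ be the posterior given the history of the whole network. Put $X=\mathbb E[S_{T-t}(h)\mid\mathcal I]$.

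Suppose $v$ complies. Within $B$ rounds, either she is released or a new phase begins. In the first case (5) applies, and in the second case the conclusion of Step 1 applies. The belief and horizon in the relevant $U_j$ differ from $h$ and $T-t$ by $O(B)$ samples and rounds. By Lemma 4.2, compliance earns at least
$$X+\tfrac12\eta\sqrt T-O(B).$$

Suppose she deviates. Every scripted action is known in advance to at least one neighbor:

- her own report is known to all her neighbors, who saw her rewards;
- a report that she repeats is known to her parent in the tree;
- all her other scripted actions are known to everyone.

So some neighbor detects the deviation at once. Since $G-v$ is connected, all the others are resting within $N$ rounds. Even if $v$ is then told the entire history, Lemma 4.2 bounds her reward by $X+O(1)$. For large $T$, compliance is strictly better.

**Step 3: no gain in the free stage.** A deviation that never rests is unprofitable, by the choice of equilibrium.

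If $v$ rests, all her neighbors rest from the next round on, and she learns nothing more from them. She could instead pull an arm whenever she would have rested, and ignore the extra observations. That strategy never rests and earns at least as much.

Steps 2 and 3 show that the profile is a Nash equilibrium.

**Step 4: the regret.** The value $V_1$ is at least the payoff in (4) of any decision rule, including a randomized one. Consider the following rule, which releases only at the first terminal record, say $H_\tau$.

Simulate an optimal lone learner with $NT$ pulls, feeding it the reported rewards from queues as in Appendix A.1. In each phase, choose the arm that it requests and whose queue is empty. If the simulated learner pulls $a$ a total of $y_a$ times, each individual pulls $a$ at most $y_a/N+B$ times in scripted rounds outside meetings.

Let $\sigma=\mu^\star-\mu_{\min}$. Since $U_\tau\ge s_\tau\,\mathbb E[\mu_{\min}\mid H_\tau]$, Step 1 gives
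$$R_v\le R^\star+\big(KB+\Lambda(T/B+1)\big)\,\mathbb E\sigma+\mathbb E[s_\tau\sigma].$$
We have $\mathbb E\sigma^2\le C/T$. By Doob's inequality, the probability that some $h_j$ fails to be $L$-regular is at most $C/L^2$. Neither constant depends on $L$. Outside that event $s_\tau\le2T/L$, so Cauchy–Schwarz gives $\mathbb E[s_\tau\sigma]\le C'\sqrt T/L$. Thus
$$R_v\le R^\star+C'\sqrt T/L+O(T^{1/4}\ln T).$$
Taking $L>2C'/\xi$ completes the proof. ∎

## 5 Conclusion & Future Work

In the worst case over priors, the value of a position in a network of selfish learners is determined by one number: the size of the largest community from which information reaches it. Within a community, imitation alone aligns incentives up to lower-order terms. On 2-connected networks with regular Beta priors, the threat of isolation aligns them exactly.

Several questions remain. Theorem 4.1 does not cover networks with a cut vertex, which can block an alarm. It also does not cover priors with an arm of known mean, for which Lemma 4.3 fails. We do not know whether the same regret is attainable in sequential equilibrium, or what the characterization becomes when $N$ grows with $T$. The adversarial setting of [CS17] is also open. There, copying an action one round late no longer gives the same reward.

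## A Arbitrary Networks

### A.1 Proof of Lemma 3.4

**The simulation.** For each individual and arm in each completed phase, the leader arranges the reported successes and failures in uniformly random order. Actions within a phase do not depend on that phase's rewards. So, given $\mu$ and the past, these reconstructed rewards are independent Bernoulli samples with the correct means.

Upstream actions are functions of the reports. The leader therefore obtains an upstream history with the correct law. She appends her own community's reconstructed rewards to queues, one for each arm.

At each meeting she resumes $\pi$, answering its pulls from the queues, until it requests an arm $a$ whose queue is empty. If $t$ rounds preceded this meeting, the queues have received $nt$ samples. So $\pi$ needs the upstream history only through round $t$, and the leader has it.

At the end of the game, imagine running $\pi$ to completion with fresh samples. Let $y_a$ be its total number of pulls of $a$. Then $\mathbb E_\mu\sum_ay_a(\mu^\star-\mu_a)=R_\pi(\mu)$.

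**The plan.** Let $q_a$ be the number of working rounds spent so far on requests for arm $a$. When $\pi$ is waiting for $a$, the plan pulls $a$ for $\lfloor\rho q_a\rfloor+1$ rounds, or for the whole block if that is shorter. Any remaining rounds are *padding*. They are spent on an arm $b$ that maximizes $q_b$ at the start of the block.

When the queue of $a$ is empty, $\pi$ has already used at least $nq_a$ samples of $a$. Hence at all times
$$q_a\le(1+\rho)\,y_a/n+1.$$

**The padding.** A padded block raises some $q_a$ to an integer larger than $(1+\rho)q_a$. There are therefore at most $J$ padded blocks.

A block preceded by $w$ working rounds has at most $\rho'w$ rounds of padding. So at most $J\rho'w\le w/2$ of those $w$ rounds were padding, and the padding arm has $q_b\ge w/(2K)$. It receives at most $2K\rho'q_b=\rho q_b/J$ rounds of padding in this block. Over the whole game, it receives at most $\rho$ times the final value of $q_b$.

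The number of working pulls of arm $a$ is thus at most $(1+\rho)q_a\le(1+3\rho)y_a/n+2$. Multiply by $\mu^\star-\mu_a$, sum over $a$, and take expectations. ∎

### A.2 Proof of Theorem 3.2

Put
$$p=\frac1{8(K-1)},\qquad\delta=\frac14\sqrt{\frac{K-1}{nT}}\le\frac14 .$$
The prior $\Pi_n$ has the following states.

- In state $0$, which has probability $7/8$, arm 1 has mean $1/2$ and all other arms have mean $1/2-\delta$.
- State $b\in\{2,\dots,K\}$ has probability $p$. It differs from state $0$ only in that arm $b$ has mean $1/2+\delta$.

Let $N_u^b$ be the number of times $u$ pulls $b$, and let $x_u=\sum_{b\ge2}\mathbb E_0N_u^b$. Write $w\preceq u$ if $w=u$ or $w$ has a path to $u$.

For any $0\le Z\le T$, the triangle inequality in $L^2$ gives $\sqrt{\mathbb E_QZ}\le\sqrt{\mathbb E_PZ}+\sqrt T\,\|\sqrt P-\sqrt Q\|_2$. Also $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$. Therefore
$$\mathbb E_QZ\le2\,\mathbb E_PZ+2T\,\mathrm{KL}(P\|Q).$$

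Apply this to the joint history of all $w\preceq u$ under states $0$ and $b$. Each pull of $b$ contributes at most $16\delta^2$ to the divergence, and other pulls contribute nothing. Since $2p\le1/4$ and $32pT\delta^2=1/(4n)$, summing over $b$ gives
$$p\sum_{b\ge2}\mathbb E_bN_u^b\le\frac{x_u}4+\frac1{4n}\sum_{w\preceq u}x_w.\tag{6}$$
So $u$'s expected gain over always pulling arm 1 is at most
$$\delta\Big(p\sum_{b\ge2}\mathbb E_bN_u^b-\frac78x_u\Big)\le\delta\Big(\frac1{4n}\sum_{w\preceq u}x_w-\frac58x_u\Big).\tag{7}$$

**Part (a).** Let $n=n_v$. In an $\varepsilon$-equilibrium, the right side of (7) is at least $-\varepsilon$ for every $u$.

Let $C$ be a community with a path to $v$, so that $|C|\le n$. Let $X_C$ be the sum of $x_u$ over $C$, and let $Y_C$ be the sum over individuals upstream of $C$. Summing (7) over $C$ gives
$$\tfrac58X_C\le\tfrac14(X_C+Y_C)+n\varepsilon/\delta,\qquad\text{and so}\qquad X_C\le Y_C+3n\varepsilon/\delta .$$
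Induction in topological order yields $X:=\sum_{w\preceq v}x_w\le2^N\cdot3n\varepsilon/\delta$.

In state $b$, every pull of another arm costs at least $\delta$. By (6),
$$R_v\ge\delta p\sum_{b\ge2}\big(T-\mathbb E_bN_v^b\big)\ge\frac{\delta T}8-\frac{\delta X}2\ge\frac1{32}\sqrt{\frac{(K-1)T}n}-2^{N+1}N\varepsilon .$$

**Part (b).** Let $n=1$, and let everyone pull arm 1 after every history. If $u$ alone deviates, then $x_w=0$ for all $w\ne u$, so the right side of (7) is at most $0$. The profile is therefore an equilibrium, and its regret is $\delta T/8$. ∎

## B Exact Equilibria

### B.1 Beta Beliefs and the Proof of Lemma 4.2

We use three standard facts.

**(F1)** If $\alpha_a+\beta_a\ge T/M$, then one sample moves $r_a$ by at most $M/T$. Also $\mathbb E|\mu_a-r_a|^q=O(T^{-q/2})$ for $q\le4$, whatever the value of $r_a$. If the belief is $M$-regular, then in addition $\mathrm{Var}(\mu_a)\ge c/T$.

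**(F2)** Posterior means are martingales. Starting from an $M$-regular belief, Doob's inequality shows that the probability that some $|r_a-1/2|$ ever exceeds $L/\sqrt T$ is $O(1/L^2)$.

**(F3)** Draw each arm's sequence of rewards in advance. Let $r_a^{(i)}$ be the posterior mean after the first $i$ of them, and put $z_a(i)=\sqrt T\,(r_a^{(i)}-1/2)$. The processes $z_a$ are independent.

Start from an $M$-regular belief. By the martingale functional central limit theorem, $z_a(\lfloor xT\rfloor)-z_a(0)$ is asymptotically a Brownian motion with variance rate $\frac14\big((\alpha_a+\beta_a)/T+x\big)^{-2}$. This rate lies between two positive constants. So for $\lambda>0$ and piecewise linear $f$ with $f(0)=0$, the Cameron–Martin formula gives, for large $T$,
$$\Pr\Big[\max_{i\le T}|z_a(i)-z_a(0)-f(i/T)|<\lambda\Big]\ge c_\lambda\exp\Big(-C\int_0^1f'(x)^2\,dx\Big).$$
By compactness of the normalized parameters, this is uniform over $M$-regular beliefs and over compact families of $f$.

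*Proof of Lemma 4.2.* A lone learner has no reason to rest. The expected reward at $\mu$ of a policy that never rests is $s/2+\gamma(\mu)$, where $|\gamma(\mu)|\le T\max_a|\mu_a-1/2|$. Hence $\mathbb E_h\gamma^2=O(T)$.

A sample of arm $a$ multiplies the density of $h$ by $1+(\mu_a-r_a)/r_a$ or by $1-(\mu_a-r_a)/(1-r_a)$. By Cauchy–Schwarz and (F1), the value of every such policy changes by $O(1)$. So does the maximum over policies. ∎

### B.2 Every Arm Can End in a Near Tie

A neighbor's samples of arm $b$ are useful when $v$ is undecided about $b$. We show that this happens with constant probability, for every $b$.

**Lemma B.1.** *For every $M$ there is $M_1$, and for every $\lambda\in(0,1]$ there is $p>0$, such that the following holds for large $T$. Let $h$ be $M$-regular, let $T/M\le s\le T$, and let $b$ be any arm. Run an optimal policy for $(h,s)$. With probability at least $p$, at all times in $[s/2,s]$ the posterior is $M_1$-regular and*
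$$\big|r_b-\max_{a\ne b}r_a\big|\le\lambda/\sqrt T.$$
*The constant $M_1$ does not depend on $\lambda$.*

*Proof.* **Step 1: the policy rarely pulls an arm that is far behind.** Let $A\ge1$ and $\Delta=A/\sqrt T$. Call a pull of $a$ *wasteful* if at that time $r_a\le r_{a'}-\Delta$ for some arm $a'$.

Consider a state with $r_a\le r_{a'}-\Delta$, and let $n_a$ be the number of future pulls of $a$. An alternative policy draws a fictitious mean for $a$ from the current posterior. Whenever the optimal policy requests $a$, the alternative feeds it a fictitious reward and actually pulls $a'$.

The arms are independent, so this changes the value by $\mathbb E[n_a(\mu_{a'}-\mu_a)]$, computed under the optimal policy. That quantity is therefore at most $0$.

Let $Z=(\mu_a-r_a)-(\mu_{a'}-r_{a'})$. Then $\mu_{a'}-\mu_a\ge\Delta/2-(Z-\Delta/2)_+$, so
$$\frac\Delta2\,\mathbb En_a\le T\,\mathbb E(Z-\Delta/2)_+\le\frac{8T\,\mathbb EZ^4}{\Delta^3}.$$
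By (F1), $\mathbb En_a=O(T/A^4)$.

Apply this at the next wasteful pull of each arm. From every reachable state, the expected number of future wasteful pulls is then $O(T/A^4)$. Repeated use of Markov's inequality gives
$$\Pr[\text{at least }s/4\text{ pulls are wasteful}]\le2e^{-cA^4}.\tag{8}$$

**Step 2: every arm can take the lead.** Fix an arm $g$, and let $\ell=\lfloor s/(8K)\rfloor$. Let $E_g$ be the event that the following hold for all $i\le T$:

- $z_g(i)\ge-M-1$, and $z_g(i)\ge M+1$ when $i\ge\ell$;
- for each $a\ne g$, $z_a(i)\le M+1$, and $z_a(i)\le-A-M-1$ when $i\ge\ell$.

This event contains a tube of radius $1$ around piecewise linear paths with slopes $O(A)$. By (F3), $\Pr[E_g]\ge c\,e^{-CA^2}$.

On $E_g$, arm $g$ has the largest posterior mean once it has been pulled $\ell$ times. If that has not happened by time $s/2$, then at least $\lfloor s/2\rfloor-K\ell\ge s/4$ pulls were wasteful.

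Choose $A$ so large that $\Pr[E_g]$ is at least twice the bound in (8). Then $g$ leads at some time up to $s/2$ with probability at least a constant $p_0>0$.

**Step 3: a tie occurs and persists.** Take $g\ne b$ if $b$ leads initially, and $g=b$ otherwise. The quantity $Y=r_b-\max_{a\ne b}r_a$ moves by at most $M/T$ per pull. So with probability at least $p_0$, we have $|Y|\le M/T$ at some time up to $s/2$.

By (F2), choose $M_1$ so that the posterior is $(M_1-1)$-regular throughout, except with probability $p_0/2$. Condition on the first time that $|Y|\le M/T$, when this time is at most $s/2$ and the posterior is $(M_1-1)$-regular. By (F3) with $f=0$, there is a constant probability that no posterior mean subsequently moves by more than $\lambda/(3\sqrt T)$. On that event the conclusion holds. ∎

### B.3 Proof of Lemma 4.3

Individual $v$ will follow an optimal lone policy $\pi$ for $s'=s-\lfloor\kappa T\rfloor$ rounds, and then commit to one arm. In choosing that arm she uses the first $k=\lfloor\delta T\rfloor$ actions and rewards of one neighbor $u$. The constants $\delta,\kappa\le1/(4M)$ are chosen below. Let $\mathcal F_t$ denote her own actions and rewards in the first $t$ rounds.

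**Step 1: find an arm that the neighbor samples.** The policy $\pi$ ignores the others. So given $\mathcal F_{s'}$, the law of $\mu$ is the usual Beta posterior, and $v$'s play is a fixed input to the others' strategies.

Let $Q_\mu$ be the resulting law of the others' history through round $k$. It depends only on $\mu$ and $\mathcal F_k$, and it involves at most $Nk+\sqrt T$ samples. Write $Q_{1/2}$ for this law when all means equal $1/2$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(Q_\mu,Q_{1/2})\le C\sqrt k\,\max_a|\mu_a-1/2|.\tag{9}$$

Let $n_b$ count $u$'s pulls of $b$ in these $k$ rounds. Since $u$ never rests, there is an arm $b$, determined by $\mathcal F_k$, with $\mathbb E_{Q_{1/2}}n_b\ge k/K$.

By (F2), there is $M_0\ge2M$, independent of $\delta$, such that the posterior at time $k$ is $M_0$-regular with probability at least $1/2$. Let $M_1$ be the constant that Lemma B.1 gives for $M_0$.

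**Step 2: those samples are informative.** Condition on $\mathcal F_{s'}$, and suppose the posterior is $M_1$-regular, with means $r$. Let $a$ maximize $r_a$ over the arms other than $b$. Put
$$D=\mu_b-\mu_a,\qquad W=\sum_{t\le k:\ a_u(t)=b}\big(X_u(t)-r_b\big),$$
where $X_u(t)$ is $u$'s reward. Under $Q_\mu$, the terms $X_u(t)-\mu_b$ in these rounds are martingale differences. Hence
$$\mathbb E[W\mid\mu]=(\mu_b-r_b)\,\mathbb E_{Q_\mu}n_b,\qquad\mathbb E[W^2\mid\mu]\le k+2k^2(\mu_b-r_b)^2.$$

By independence of the arms, $\mathbb E[D(\mu_b-r_b)]=\mathrm{Var}(\mu_b)$. Together with (9) and (F1), this gives
$$\mathbb E[DW]\ge\frac kK\mathrm{Var}(\mu_b)-C\Big(\frac kT\Big)^{3/2}\ge c\delta-C\delta^{3/2},\qquad\mathbb E\big[|D|W^2\big]\le C\sqrt T.$$
Fix $\delta$ small enough that $\mathbb E[DW]\ge c_1$ for a constant $c_1>0$.

Let $\phi$ be $\theta W/\sqrt T$ clipped to $[-1,1]$. Clipping changes a number $z$ by at most $z^2$. So for a small constant $\theta>0$,
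$$\mathbb E[D\phi]\ge\frac{\theta c_1-C\theta^2}{\sqrt T}\ge\frac{4\lambda}{\sqrt T},$$
where $\lambda\in(0,1]$ is a constant.

**Step 3: use them to break a tie.** Let $E$ be the event that at time $s'$ the posterior is $M_1$-regular and $|r_b-r_a|\le\lambda/\sqrt T$. Apply Lemma B.1 at time $k$, with this $\lambda$. Since $s'$ lies in the second half of the remaining horizon, $\Pr[E]\ge p/2$. The constant $p$ does not depend on $\kappa$.

Let $m_t$ be the largest posterior mean after $t$ rounds of $\pi$. On $E$, let $v$ commit to $b$ with probability $(1+\phi)/2$, and to $a$ otherwise. Her expected reward per round is then
$$\frac{r_a+r_b}2+\frac12\,\mathbb E[D\phi]\ge m_{s'}+\frac\lambda{\sqrt T}.$$
Outside $E$, she commits to an arm with posterior mean $m_{s'}$. So in each of the last $\lfloor\kappa T\rfloor$ rounds she earns at least $\mathbb Em_{s'}+p\lambda/(2\sqrt T)$.

In each of these rounds, $\pi$ would earn at most $\mathbb Em_s$, because $m_t$ is a submartingale. Posterior means are martingales with increments at most $M/T$, so
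$$\mathbb Em_s\le\mathbb Em_{s'}+KM\sqrt{\kappa/T}.$$
Choose $\kappa$ with $KM\sqrt\kappa\le p\lambda/4$. Her total reward then exceeds $S_s(h)$ by at least $\lfloor\kappa T\rfloor\,p\lambda/(4\sqrt T)$. This proves the lemma with $\eta=\kappa p\lambda/8$. ∎
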